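# On the Choice of Samplers for Monte Carlo Integration With Many Control Variates

Claude

*Autonomous unpublished manuscript*

For fixed samplers and control variates, Tan showed that the likelihood and regression estimators attain the optimal control variate variance asymptotically, and he left open how samplers should be chosen. We study this design question in finite samples. For every $l$-dimensional space of square-integrable control variates, we show that there are auxiliary samplers, not depending on the integrand, with the following property. From $O(l/\varepsilon+l\log^7 l)$ independent auxiliary draws, one obtains an unbiased estimator whose variance is at most $1+\varepsilon$ times the optimal variance for the main sample. If an exceptional event of probability $1/l$ is allowed, then $O(l/\varepsilon+l(\log\log l)^7)$ draws suffice. To our knowledge, fewer than order $l\log l$ draws were previously known to suffice for general spaces only when the draws are dependent. For step functions, a design with at most $l/2$ distinct samplers cannot give the first guarantee at any sample size, and it needs order $l\log l$ draws for the second. The results count evaluations of the integrand. We do not bound the cost of constructing or simulating the samplers.

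KEY WORDS: Control variate; Importance sampling; Least squares; Optimal design; Stratified sampling.

## 1. INTRODUCTION

Consider the integral
$$Z=\int_{\mathcal X}q(x)\,d\mu_0 .$$
Suppose that $n_j$ independent observations are drawn from a known probability density $q_j$, for $1\le j\le m$. Call the pooled observations $x_1,\dots,x_n$ the main sample. Let $P_*$ be the distribution with density $q_*=n^{-1}\sum_j n_jq_j$, assumed positive on $\mathcal X$, and let $\|\cdot\|$ be the norm of $L^2(P_*)$.

The control variates are the densities $q_j$ together with finitely many other functions whose integrals are known. After division by $q_*$ they span a space $V$, which contains the constants. We assume only that $V\subset L^2(P_*)$ and that $f=q/q_*\in L^2(P_*)$. Put
$$l=\dim V,\qquad \sigma^2=\min_{g\in V}\|f-g\|^2 .$$

Working in the model of Kong, McCullagh, Meng, Nicolae, and Tan (2003), Tan (2004) showed that $\sigma^2/n$ is the smallest variance in a large class of estimating equations. He also showed that the likelihood estimator and the regression estimator of Owen and Zhou (2000) attain it as $n\to\infty$, for a fixed space of bounded control variates. This variance is the same whether or not the sample is stratified. His article closes with the design question, and suggests that different samplers might serve different purposes.

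The variance $\sigma^2/n$ decreases as $V$ grows, but it is available only if the regression coefficient can be learned from the draws. We ask how many independent draws this takes when the samplers are well chosen. There are two natural requirements.

(I) The estimator is unbiased and has variance at most $(1+\varepsilon)\sigma^2/n$ for every integrand.

(II) The same holds conditionally on an event that has probability at least $1-1/l$ and does not depend on the integrand.

Several results bear on this question. Portier and Segers (2019) proved efficiency of the regression estimator under a leverage condition that forces $l=o(n^{1/2})$. Cohen and Migliorati (2017) removed all conditions on $V$ by sampling from the leverage distribution, at a cost of order $l\log l$ draws. Migliorati (2019) obtained the same order with a stratified version of that distribution.

The logarithm can be removed with dependent draws. Chen and Price (2019), Dolbeault and Cohen (2022), and Dolbeault and Chkifa (2024) use $O(l)$ points for general $V$. Shimizu, Cheng, Musco, and Weare (2024) do so for univariate polynomials by pivotal sampling. With independent draws, Krieg (2019) avoids the logarithm under a different criterion, the worst-case rate over a Hilbert class with regularly decaying singular values. See Krieg and Ullrich (2026) for a survey.

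We show that independent draws from fixed samplers come close to the dependent designs, for every $V$. Requirement (I) can be met with $O(l/\varepsilon+l\log^7l)$ auxiliary draws, and requirement (II) with $O(l/\varepsilon+l(\log\log l)^7)$. The main ingredient is a family of samplers built from high powers of control variates (Sec. 2). Section 3 gives the estimator and two lower bounds. These show that the number of samplers must be of order $l$ at least, and that the usual method of proof cannot go below $l\log l$ draws.

Throughout, $c$ and $C$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

## 2. DESIGN

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_l)^\top$ be an orthonormal basis of $V$. Define the leverage measure and the associated unit vectors by
$$d\nu=|\boldsymbol\phi|^2\,dP_*,\qquad v=\boldsymbol\phi/|\boldsymbol\phi| .$$
Then $\nu(\mathcal X)=l$ and $\int vv^\top d\nu=I$.

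A *design* is a finite list of distributions, repetitions allowed, with one independent draw from each. Its *intensity* is the sum of these distributions. Its Gram matrix is $S=\sum v(x)v(x)^\top$, summed over the draws. We write $d(S,\lambda)$ for the number of eigenvalues of $S$ below $\lambda$.

Two aims compete. Concentrated samplers can make $S$ reliably invertible. But an intensity as large as $e^\theta\nu$ can magnify the squared residual of $f$ by $e^\theta$, and at a fixed point the residual is not controlled by $\sigma$ at all. A concentrated sampler is therefore useful only if it is rarely needed.

### 2.1 Illustration

If $V$ consists of the step functions on $l$ cells of equal probability, then $kl$ draws from $\nu/l$ miss about a fraction $e^{-k}$ of the cells. One sampler per cell removes this defect.

Next let $x=(a,b)$ be a random pair of distinct indices, with control variates $1\{a=j\}-1\{b=j\}$. A sampler that fixes both indices is too concentrated. A natural compromise fixes one index and leaves the other random.

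Finally, let $x$ be uniform on $\{-1,1\}^k$, with linear control variates. Here there are no evident strata, but one can tilt the distribution toward a vertex.

In each case the suggested sampler is proportional to $|h|^p\,d\nu$, where $h$ is a linear function of $v$. We show that such *power samplers* work for every space.

### 2.2 Power Samplers

**Theorem 1.** There is a universal constant $\theta_*$ such that the following hold for every $V$ and every $\theta\ge\theta_*$.

(a) There is a design with at most $Cl(\log\theta)^6$ draws and intensity at most $e^\theta\nu$ such that
$$E\,d(S,e^{-4\theta})\le e^{-6\theta}l .$$

(b) If $\theta\ge Cl\log(2l)$, then there is a design with $l$ draws and intensity at most $e^\theta\nu$ such that $d(S,e^{-4\theta})=0$ almost surely.

In the first example above, the single sampler $\nu/l$ needs order $l\theta$ draws for the conclusion of (a). The exponents are chosen so that the magnification $e^\theta e^{4\theta}$ of the residual is outweighed by the defect rate $e^{-6\theta}$.

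The samplers come from the next lemma. Its proof maximizes a determinant, in the manner of Kiefer and Wolfowitz (1960). Here and below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, or of the length of a random vector.

**Lemma 1.** Let $p\ge4$ be even and let $t\ge1$. There are a matrix $0\prec G\preceq t^4I$ and linear functions $h_1,\dots,h_M$ of $v$, with $M\le3l$, such that each $dH_i=h_i^p\,d\nu$ is a probability distribution. Moreover, put $u=G^{1/2}v$, and for $x\sim H_i$ put
$$Y_i=u(x)/h_i(x),\qquad y_i=EY_i,\qquad D_i=Y_i-y_i .$$
Then, for all real $a$ and all vectors $b$:

(a) $\sum_i y_iy_i^\top+t^{-4}\int uu^\top d\nu=I$.

(b) $\int|b^\top u|^p\,d\nu\le|b|^p$.

(c) $\|a+b^\top D_i\|_p^2\le a^2+|b|^2$.

(d) $\sum_i h_i(x)^2\le9t^4$ for all $x$, and $\int h_i^2\,d\nu\le9t^4$ for all $i$.

Part (a) splits any vector into a combination of the means $y_i$ and a remainder. By (b), draws from $\nu/l$ handle the remainder. By (c), a draw from $H_i$ is close to its mean in any fixed direction.

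The difficulty is that the whole vector $D_i$ can be much longer than $y_i$. We use earlier draws to cancel most of it, and proceed in $O(\log\theta)$ rounds, each of which doubles the exponent in the defect rate.

## 3. ESTIMATION

### 3.1 Regression Coefficient

Let $\beta=\int f\boldsymbol\phi\,dP_*$. For a vector $b$, put $\rho_b=f/|\boldsymbol\phi|-v^\top b$. Then
$$\int\rho_bv\,d\nu=\beta-b,\qquad \int\rho_b^2\,d\nu=\|f-\boldsymbol\phi^\top b\|^2=\sigma^2+|b-\beta|^2. \tag{1}$$
We update an estimate $b$ in two ways, always with new draws.

An *averaging step* uses a function $a(x)\ge1$ and $N$ draws from the distribution proportional to $a\,d\nu$:
$$b\leftarrow b+\frac{\int a\,d\nu}{N}\sum\frac{\rho_b(x)v(x)}{a(x)} . \tag{2}$$
Residual corrections of this kind go back at least to Wasilkowski and Woźniakowski (2007).

A *least squares step* at level $\theta$ uses the design of Theorem 1, with part (b) whenever it applies:
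$$b\leftarrow b+S^-\sum\rho_b(x)v(x). \tag{3}$$
Here $S^-$ inverts the eigenvalues of $S$ that are at least $e^{-4\theta}$ and is zero on the other eigenspaces. Let $\Delta=I-S^-S$ be the projection on those other eigenspaces.

Given $0<\varepsilon\le1$ and $0\le\delta\le1$, put $\theta_k=2^k\theta_*$. Let $K\ge0$ be the first index for which either $e^{-\theta_K}\le\delta$ or Theorem 1(b) applies. Start from $b=0$, and for $\theta=\theta_K,\dots,\theta_0$ in turn:

1. Apply (2) with $a=1+e^{6\theta}v^\top(E\Delta)v$ and $N=2l$.
2. Apply (3) at level $\theta$.

Finish by applying (2) with $a\equiv1$ and $N=\lceil Cl/\varepsilon\rceil$. Call the result $\hat\beta$, and put $\hat f=\boldsymbol\phi^\top\hat\beta$.

All the samplers are determined by $(V,P_*,\delta)$ before any observation is taken. All the draws are mutually independent, and $\hat f$ is linear in $f$.

**Theorem 2.** The number of auxiliary draws used is at most
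$$n_0=Cl\left[\varepsilon^{-1}+\log^7\bigl(2+\min\{l,\log(1/\delta)\}\bigr)\right]. \tag{4}$$
For every $f\in L^2(P_*)$,
$$E\|f-\hat f\|^2\le(1+\varepsilon)\sigma^2+\delta\|f\|^2 .$$
If $l\delta\le1/2$, then there is also an event $\mathcal A$, not depending on $f$, such that $\Pr(\mathcal A)\ge1-l\delta$ and
$$E\bigl(\|f-\hat f\|^2\mid\mathcal A\bigr)\le(1+\varepsilon)\sigma^2 .$$

The bound of Cohen and Migliorati (2017) has the same form but requires order $l\log(l/\delta)$ draws. In (4) the dependence on $\delta$ is through an iterated logarithm, and $\delta=0$ is allowed.

### 3.2 Integral

Take the auxiliary draws independently of the main sample, and define
$$\hat Z=\int\hat f\,dP_*+\frac1n\sum_{i=1}^n\{f(x_i)-\hat f(x_i)\}. \tag{5}$$
The first term is known because $\hat f\in V$.

**Theorem 3.** For every $V$ and every $f\in L^2(P_*)$, the estimator (5) is unbiased.

(a) With $\delta=0$, it uses at most $Cl\{\varepsilon^{-1}+\log^7(2l)\}$ auxiliary draws, and
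$$\operatorname{var}(\hat Z)\le(1+\varepsilon)\sigma^2/n .$$

(b) With $l\ge3$ and $\delta=l^{-2}$, it uses at most $Cl\{\varepsilon^{-1}+(\log\log l)^7\}$ auxiliary draws. In this case $\Pr(\mathcal A)\ge1-1/l$, $E(\hat Z\mid\mathcal A)=Z$, and
$$\operatorname{var}(\hat Z\mid\mathcal A)\le(1+\varepsilon)\sigma^2/n .$$

Suppose that $l\log^7l=o(n)$ in (a), or that $l(\log\log l)^7=o(n)$ in (b). Then we can let $\varepsilon\to0$ while the auxiliary draws remain a vanishing fraction of the total. No boundedness, leverage, or higher moment condition is needed.

As in the likelihood approach, (5) integrates $q$ against an estimated baseline measure that is supported on the draws and does not depend on $q$. In case (a), this measure satisfies all the linear constraints almost surely. It is a signed measure, however, and we make no claim about the constrained maximum likelihood estimator.

### 3.3 Lower Bounds

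**Theorem 4.** (a) Let $P_*$ be uniform on $[0,1]$, and let $V$ consist of the step functions on $l$ equal intervals. Suppose that $N$ independent draws in all are taken from at most $l/2$ distinct samplers. Let $\tilde Z$ be any estimator based on the draws and the values of $f$ there. Then some $f\in V$ with $\|f\|=1$ satisfies
$$E(\tilde Z-Z)^2\ge256^{-N/l}/(4l).$$
If $N\le cl\log l$, then some such $f$ satisfies $\Pr(\tilde Z\ne Z)\ge1/2-o(1)$ as $l\to\infty$.

(b) For each large $l$ there are $P_*$ and a space $V$ of dimension $l+1$ with the following property. Let $x_i\sim R_i$, $1\le i\le N$, be independent, and let $\omega_i\ge0$ be weight functions with $\sum_i\omega_i\,dR_i=dP_*$. If $N\le cl\log l$, then with probability $1-o(1)$ some $g\in V$ satisfies
$$\sum_i\omega_i(x_i)g(x_i)^2<\tfrac12\|g\|^2 .$$

The integrands in (a) have $\sigma=0$. With at most $l/2$ samplers, therefore, (I) is impossible at every sample size, and (II) needs order $l\log l$ draws.

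Part (b) concerns the standard analysis of weighted least squares, which shows that an unbiased Gram matrix is close to the identity. Leverage sampling achieves this with $O(l\log l)$ draws, and (b) says that no independent design improves on that order in general. The proof of Theorem 2 instead allows small eigenvalues and controls how often they occur.

## 4. SUMMARY

Stratification does not reduce the asymptotic variance of the regression estimator, but the choice of samplers does affect how soon that variance can be reached. For every space of control variates, suitable independent samplers replace the factor $\log l$ by a power of $\log\log l$ under requirement (II). They also make the unconditional requirement (I) attainable.

Three questions remain. We do not know whether $O(l)$ independent draws always suffice, and we have not optimized the exponent 7 or the constants. The samplers are defined by a global optimization for which we give no efficient algorithm. It is also open whether the same guarantees hold with positive weights.

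## APPENDIX: PROOFS

We use two published inequalities. First, let $\xi_j$ be independent centered random vectors and let $s\ge2$. Giné, Latała, and Zinn (2000, prop. 3.1) gives
$$\Bigl\|\sum\xi_j\Bigr\|_s\le C\Bigl[\Bigl(\sum E|\xi_j|^2\Bigr)^{1/2}+\sqrt s\sup_{|b|=1}\Bigl(\sum E(b^\top\xi_j)^2\Bigr)^{1/2}+s\Bigl(\sum E|\xi_j|^s\Bigr)^{1/s}\Bigr]. \tag{A.1}$$
Second, let $0\preceq X_j\preceq I$ be independent random matrices and let $A$ be a fixed symmetric matrix. Then
$$E\operatorname{tr}\exp\Bigl(A-\sum X_j\Bigr)\le\operatorname{tr}\exp\Bigl(A-(1-e^{-1})\sum EX_j\Bigr). \tag{A.2}$$
This follows by iterating the inequality $E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log Ee^X)$ of Tropp (2012, cor. 3.3) and using $\log Ee^{-X_j}\preceq-(1-e^{-1})EX_j$.

### Proof of Lemma 1

Let $\mathcal K=\{\int\psi v\,d\nu:\int|\psi|^{p/(p-1)}d\nu\le1\}$. This set is compact, and
$$\max_{z\in\mathcal K}w^\top z=\Bigl(\int|w^\top v|^pd\nu\Bigr)^{1/p}\le|w|. \tag{A.3}$$
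Choose $M\ge0$ and $z_1,\dots,z_M\in\mathcal K$ to maximize
$$(2/3)^M\det\Bigl(t^{-4}I+\sum_i z_iz_i^\top\Bigr).$$
A maximum exists because the determinant grows only polynomially in $M$. Let $G$ be the inverse of the matrix inside the determinant. Let $G_i$ be the inverse with $z_i$ omitted, and put $s_i=z_i^\top G_iz_i$. Adding, exchanging, or deleting a point cannot increase the objective, so
$$z^\top Gz\le\tfrac12,\qquad z^\top G_iz\le s_i\quad(z\in\mathcal K),\qquad s_i\ge\tfrac12 .$$
Because $z_i^\top Gz_i=s_i/(1+s_i)$, we have $s_i\le1$ and $M/3\le\sum_i z_i^\top Gz_i\le l$. The first displayed inequality and (A.3) give (b).

Put $w_i=G_iz_i/s_i$ and $h_i=w_i^\top v$. The second displayed inequality and (A.3) give
$$\Bigl(\int|w^\top v|^pd\nu\Bigr)^{2/p}\le s_i\,w^\top G_i^{-1}w\quad\text{for all }w. \tag{A.4}$$
Thus $\int h_i^pd\nu\le1$, whereas $w_i^\top z_i=1$. Equality in Hölder's inequality forces $\int h_i^pd\nu=1$ and $z_i=\int h_i^{p-1}v\,d\nu$. Hence $y_i=G^{1/2}z_i$, and (a) follows because $\int uu^\top d\nu=G$.

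Next, $h_i=(1+s_i^{-1})\,y_i^\top u$ with $1+s_i^{-1}\le3$. Together with $\sum y_iy_i^\top\preceq I$ and $G\preceq t^4I$, this gives (d).

For (c), put $w=G^{1/2}b$ and $w'=w-(w^\top z_i)w_i$. In the inner product defined by $G_i^{-1}$, the vector $w'$ is the component of $w$ orthogonal to $w_i$. Its squared length is therefore at most $w^\top G_i^{-1}w\le w^\top G^{-1}w=|b|^2$. Since $a+b^\top D_i=(aw_i+w')^\top v/h_i$, inequality (A.4) bounds $\|a+b^\top D_i\|_p^2$ by $a^2+s_i|b|^2$. ∎

### Proof of Theorem 1(a)

Numerical inequalities below are asserted for sufficiently large $\theta_*$.

**Notation.** Put $t=\lceil2\theta\log\theta\rceil$. Let $p$ be the largest even integer such that $L=(3t^2)^p\le e^{\theta/2}$, so that $p$ is of order $\theta/\log\theta$. Put $\kappa=\lceil C_0t/p\rceil=O(\log^2\theta)$, where $C_0$ is a large universal constant. Choose $\tau_0\in[40\log t,80\log t)$ and $J\le\log_2\theta$ so that the sequence $\tau_j=2^j\tau_0$ has $\tau_J=\theta$.

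Apply Lemma 1, and note that $|u|\le t^2$. Interpolating between the exponents $2$ and $p$ gives, for $2\le s\le p$ and $|b|=1$,
$$\int|b^\top u|^sd\nu\le t^4,\qquad\int|h_i|^sd\nu\le9t^4,\qquad\int h_i^{p-2}d\nu\le(9t^4)^{2/(p-2)}\le2. \tag{A.5}$$
Let $\Sigma_i=\operatorname{var}(Y_i)$. Expanding Lemma 1(c) to second order in $b$ gives $\Sigma_i\preceq I/(p-1)$. Also $\Sigma_i\preceq\int uu^\top h_i^{p-2}d\nu$, so (A.5) and Lemma 1(d) give
$$\operatorname{tr}(G^{-1}\Sigma_i)\le2,\qquad\operatorname{tr}\Sigma_i\le2t^4,\qquad\sum_i\Sigma_i\preceq LI. \tag{A.6}$$

Until Step 6, Gram matrices are formed from the vectors $u$. For $S=\sum u_ku_k^\top$, put $Q(S,\lambda)=(I+S/\lambda)^{-1}$. Then
$$r^\top Q(S,\lambda)r=\min_a\Bigl\{\Bigl|r-\sum a_ku_k\Bigr|^2+\lambda|a|^2\Bigr\}. \tag{A.7}$$
Define $B_i(\tau)=\min(I,e^\tau\Sigma_i)$, where the minimum acts on eigenvalues.

We construct an increasing sequence of designs with Gram matrices $S_0,\dots,S_{J+1}$. Call sampler $i$ *good at stage $j$* if
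$$\operatorname{tr}\{Q(S_j,e^{-3\tau_j})B_i(\tau_j)\}\le2t,$$
and *bad* otherwise. Let $\pi_jl$ be the expected number of bad samplers at stage $j$. This classification is used only in the analysis and does not affect the design.

**Step 1: The initial design.** Take $N=\lceil Cl\log^2t\rceil$ draws from $\nu/l$, with unit vectors $v_1,\dots,v_N$. We show that $\pi_0\le3e^{-t}$.

Fix $B=B_i(\tau_0)$. We run the randomized Kaczmarz iteration (Strohmer and Vershynin 2009) on a matrix:
$$T_0=G^{-1/2}B^{1/2},\qquad T_k=(I-v_kv_k^\top)T_{k-1}.$$
Put $X_k=T_k^\top T_k$ and $F_k=\log\det(I+t^4X_k)$. The $X_k$ decrease, and (A.6) gives $\operatorname{tr}X_0\le2e^{\tau_0}\le2t^{80}$.

We have $X_{k+1}=X_k-zz^\top$ with $z=T_k^\top v_{k+1}$. Hence $F_{k+1}\le F_k-\eta$, where $\eta=z^\top(t^{-4}I+X_k)^{-1}z\in[0,1]$. Conditionally on the past,
$$E\eta=l^{-1}\operatorname{tr}\{X_k(t^{-4}I+X_k)^{-1}\}\ge\frac{cF_k}{l\log t},$$
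because $\log(1+s)\le C(\log t)\,s/(1+s)$ for $0\le s\le2t^{84}$.

For $0<\alpha\le1$ we have $Ee^{-\alpha\eta}\le e^{-\alpha E\eta/2}$. The conditional mean of $e^{\alpha F_{k+1}}$ is therefore at most $\exp[\alpha\{1-c/(2l\log t)\}F_k]$. Iterating and using $F_0\le2t^{84}$, we obtain $Ee^{F_N}\le e$. Thus $F_N\le t+1$ except with probability $e^{-t}$.

For any $b$, the iteration writes $T_0b-T_Nb=\sum a_kv_k$ with $|a|^2\le|T_0b|^2$. Multiplying by $G^{1/2}$ and using (A.7), we get
$$B^{1/2}Q(S_0,e^{-3\tau_0})B^{1/2}\preceq t^4X_N+e^{-3\tau_0}X_0 .$$
The left side is also at most $I$. Compute its trace in an eigenbasis of $X_N$, using $\min(1,s)\le\log(1+s)/\log2$. The trace is at most $F_N/\log2+1$, which is at most $2t$ when $F_N\le t+1$. Since $M\le3l$, this proves $\pi_0\le3e^{-t}$.

**Step 2: Screened draws.** Steps 2–5 construct $S_{j+1}$ from $S_j$, for $0\le j\le J$. Condition on the draws in $S_j$, and write
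$$\tau=\tau_j,\qquad\lambda=e^{-3\tau},\qquad Q=Q(S_j,\lambda).$$
Let $\Pi_i$ be the projection on the eigenspaces of $\Sigma_i$ with eigenvalues at least $e^{-\tau}$. For a good sampler,
$$\operatorname{tr}(Q\Pi_i)\le2t,\qquad\operatorname{tr}(Q\Sigma_i)\le\frac{2t}{p-1},\qquad E|Q^{1/2}(I-\Pi_i)D_i|^2\le2te^{-\tau}. \tag{A.8}$$
Say that a draw from such a sampler *passes* if $|Q^{1/2}(I-\Pi_i)D_i|\le t^{-5}$. By Markov's inequality, it fails to pass with probability at most $2t^{11}e^{-\tau}\le e^{-\tau/2}$.

A *screened draw* has the law $H_i$ conditioned on passing. Whenever the analysis calls for one, the design takes 20 ordinary draws from $H_i$, and it does so whether $i$ is good or bad. For good $i$, we use the first of these that passes. If none passes, we supply an independent fictitious draw with the conditioned law and call it *missing*.

The indicators of being missing are independent of one another and of the values of the screened draws. Each has probability at most $e^{-10\tau}$.

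In Steps 3 and 4 we work with an enlarged sample. It contains the old draws, the new draws called for in those steps (including any missing ones), and one fictitious vector $y_i$ for each bad sampler. Step 5 removes everything fictitious.

**Step 3: Reconstruction of a fixed vector.** A *batch* consists of $\kappa$ ordinary draws from each $H_i$, $\kappa$ screened draws from each good $H_i$, and $\kappa l$ draws from $\nu/l$.

Fix a unit vector $r$ and put $c_i=y_i^\top r$. By Lemma 1(a), $\sum c_i^2\le1$ and
$$r=\sum_ic_iy_i+t^{-4}\int(u^\top r)u\,d\nu .$$
Call a good index *large* if $|c_i|>t^{-4}$, and *small* otherwise. There are at most $t^8$ large indices, and their $|c_i|$ sum to at most $t^4$. Form $\hat r$ from the right side above as follows:

- For small $i$, replace $y_i$ by the average of $Y_i$ over the ordinary draws.
- For large $i$, replace $y_i$ by the average of $Y_i$ over the screened draws.
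- For bad $i$, keep the fictitious vector $y_i$.
- Replace the integral by $\kappa^{-1}\sum(u^\top r)u$, summed over the draws from $\nu/l$.

We claim that, except with probability $e^{-p}$,
$$|Q^{1/2}(\hat r-r)|\le\tfrac12,\quad\text{and the coefficients of }\hat r\text{ have sum of squares at most }3. \tag{A.9}$$

To prove this, put $s=p/2$ and suppose at first that the draws for large indices are not screened. We bound three parts of $Q^{1/2}(\hat r-r)$.

*Small indices.* By (A.5), $E|Y_i|^s\le9t^{2s+4}$. Also $\sum|c_i|^s\le t^{-4(s-2)}$ over the small indices. By (A.1) and (A.8), their contribution has $L^s$ norm at most
$$C\bigl\{\sqrt{t/(\kappa p)}+\kappa^{-1/2}+st^{-2}\bigr\}.$$

*Draws from $\nu/l$.* By (A.5), the three sums in (A.1) are at most $\kappa^{-1}$, $t^{-4}$, and $2^st^{4-2s}$. This contribution has $L^s$ norm at most $C(\kappa^{-1/2}+st^{-2})$.

*Large indices, components in the range of $\Pi_i$.* Let $D_{ik}$ denote the $\kappa$ copies of $D_i$, and put
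$$U=\kappa^{-1}\sum_{i\text{ large}}\sum_kc_i\Pi_iD_{ik},\qquad A=\sum_{i\text{ large}}c_i^2\Pi_i .$$
For a real random variable $W$ independent of $D_i$, Lemma 1(c) and Minkowski's inequality give $\|W+b^\top D_i\|_p^2\le\|W\|_p^2+|b|^2$. This is the usual tensorization of hypercontractivity (Krakowiak and Szulga 1988). By induction, $\|b^\top U\|_p^2\le b^\top Ab/\kappa$.

Now take $b=Q^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector. Since $A\preceq I$ and $\operatorname{tr}(QA)\le2t$, Gaussian concentration gives
$$c\sqrt p\,\|Q^{1/2}U\|_p\le\|\zeta^\top Q^{1/2}U\|_p\le\kappa^{-1/2}\|A^{1/2}Q^{1/2}\zeta\|_p\le\kappa^{-1/2}(\sqrt{2t}+C\sqrt p).$$

For large $C_0$, the sum of these three parts has $L^s$ norm at most $1/40$. Its length therefore exceeds $1/4$ with probability at most $10^{-s}$.

Next consider the coefficients. A draw from $H_i$ that is used has coefficient $c_i/(\kappa h_i)$. By (A.5) and Minkowski's inequality, the sum of squares of these coefficients has $L^{s/2}$ norm at most $(9t^4)^{2/s}/\kappa\le2/\kappa$. It exceeds 1 with probability at most $10^{-s}$.

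The squared coefficients of the draws from $\nu/l$ are independent, are at most $t^{-4}$, and have total mean at most $t^{-4}$. By Chernoff's bound, their sum exceeds 1 with probability at most $e^{2-t^4}\le10^{-s}$. The fictitious vectors $y_i$ contribute at most 1.

Finally, condition on the event that all draws for large indices pass. This restores their screened law. The event has probability at least $1-\kappa t^8e^{-\tau/2}\ge1/2$, so the total exceptional probability is at most $6\cdot10^{-s}\le e^{-p}$. The components $(I-\Pi_i)D_{ik}$, omitted so far, now contribute at most $t^4t^{-5}\le1/4$ to $|Q^{1/2}(\hat r-r)|$. This proves (A.9).

When (A.9) holds, (A.7) supplies a combination of old draws that is within $1/2$ of $r-\hat r$ and has coefficient norm at most $\lambda^{-1/2}/2$. Thus $r$ is approximated to within $1/2$, with total coefficient norm at most $\lambda^{-1/2}$. Among $\kappa$ independent batches, at least one succeeds except with probability $e^{-\kappa p}\le e^{-2t}$.

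Apply this procedure $\lceil3\log_2t\rceil$ times, each time to the current residual and with new batches. Except with probability $e^{-t}$, the final residual has length at most $t^{-3}$, and the accumulated coefficient norm is at most $2\lambda^{-1/2}$.

Let $S'$ be the Gram matrix of the enlarged sample so far, which does not depend on $r$. Put $\lambda'=\lambda t^{-6}$ and $Q'=Q(S',\lambda')$. By (A.7), $r^\top Q'r\le5t^{-6}$ except with probability $e^{-t}$. Since $|u|\le t^2$, it follows that for every fixed $x$,
$$\Pr\{u(x)^\top Q'u(x)>1/t\}\le e^{-t}. \tag{A.10}$$

**Step 4: From fixed vectors to eigenvalues.** This step adapts the use of estimated leverage scores by Cohen et al. (2015). Put $d\nu'=(1+\sum_ih_i^{p-2})\,d\nu$. By (A.5) and Lemma 1(a),
$$l\le\nu'(\mathcal X)\le7l,\qquad\int uu^\top d\nu'\succeq I .$$
Add $49l$ draws from $\nu'/\nu'(\mathcal X)$, and let $S''$ be the resulting Gram matrix of the enlarged sample. This completes the design for the round. Let $S_{j+1}$ be the Gram matrix of all real draws so far.

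Condition on $S'$ and put $w=(Q')^{1/2}u$. Define
$$\Gamma=\int ww^\top1\{|w|^2>1/t\}\,d\nu',\qquad W=\sum ww^\top1\{|w|^2\le1/t\},$$
where the sum is over the $49l$ new draws. The conditional mean of $W$ is positive semidefinite and is at least $7(Q'-\Gamma)$. Since $7(1-e^{-1})>4$, inequality (A.2) gives
$$E\operatorname{tr}\exp[-t\{4(I-Q')+4\Gamma+W\}]\le le^{-4t}.$$
The matrix in braces therefore has, on average, at most $le^{-t}$ eigenvalues below 3.

The matrix $4\Gamma$ has at most $4\operatorname{tr}\Gamma$ eigenvalues above 1, and (A.10) gives $E\operatorname{tr}\Gamma\le7lt^4e^{-t}$. By the min-max principle,
$$E\,d\{4(I-Q')+W,\,2\}\le29t^4e^{-t}l .$$
Moreover, $4(I-Q')+W\preceq(Q')^{1/2}(4S''/\lambda')(Q')^{1/2}$ and $Q'\preceq I$. Hence the same bound holds for $E\,d(S'',\lambda'/2)$.

**Step 5: Removal of the fictitious vectors.** Let $S^\circ$ be $S''$ without the vectors $y_i$. Each removal adds at most one small eigenvalue. Averaging also over the old draws, we obtain
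$$E\,d(S^\circ,\lambda'/2)\le\pi_j'l,\qquad\text{where }\pi_j'=\pi_j+29t^4e^{-t}. \tag{A.11}$$
There are at most $Cl\log^5\theta$ screened draws in the round. Removing the missing ones in the same way gives
$$E\,d(S_{j+1},\lambda'/2)\le\bigl(\pi_j'+Ce^{-10\tau}\log^5\theta\bigr)l. \tag{A.12}$$

To bound $\pi_{j+1}$ we need more, and we use the independence of the missing indicators. Fix $B=B_i(2\tau)$, so that $\operatorname{tr}B\le2t^4e^{2\tau}$. Put $\lambda_+=e^{-6\tau}$ and $F(S)=\operatorname{tr}\{Q(S,\lambda_+)B\}$. Let $\Delta^\circ$ be the projection on the eigenspaces of $S^\circ$ with eigenvalues below $\lambda'/2$. Then
$$F(S^\circ)\le\frac{2\lambda_+}{\lambda'}\operatorname{tr}B+\operatorname{tr}(\Delta^\circ B)\le1+\operatorname{tr}(\Delta^\circ B). \tag{A.13}$$

Consider deleting one vector $u$ from a Gram matrix $S$, and write $R=Q(S,\lambda_+)$. The change in $R$ is positive semidefinite, of rank one, and at most $I$. Thus $F$ increases by at most 1. By the Sherman–Morrison formula and $|u|^2\le t^4$, the increase is
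$$\frac{u^\top RBRu}{\lambda_+-u^\top Ru}\le\Bigl(1+\frac{t^4}{\lambda_+}\Bigr)\frac{u^\top RBRu}{\lambda_+}.$$
Because $RSR/\lambda_+=R-R^2\preceq I$, these increases sum to at most $(1+t^4/\lambda_+)\operatorname{tr}B$ over all the vectors in $S$.

Given the vectors in $S^\circ$, generate the missing indicators by independent exponential clocks on the time interval $[0,1]$. The rates are at most $2e^{-10\tau}$, and a vector is deleted when its clock rings. Since $e^a-1\le(e-1)a$ on $[0,1]$, the logarithmic derivative of $Ee^F$ with respect to time is at most
$$(e-1)\cdot2e^{-10\tau}\cdot(1+t^4e^{6\tau})\cdot2t^4e^{2\tau}\le1 .$$
The deletions therefore increase $F$ by more than $t+1$ with probability at most $e^{-t}$. Restoring the unused real draws can only decrease $F$.

By (A.13) and $t+3\le2t$, sampler $i$ is bad at stage $j+1$ with probability at most $E\operatorname{tr}\{\Delta^\circ B_i(2\tau)\}+e^{-t}$. Summing over $i$ and using (A.6) and (A.11), we get
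$$\pi_{j+1}\le Le^{2\tau_j}\pi_j'+3e^{-t}. \tag{A.14}$$

**Step 6: Conclusion.** Step 1 gives $\pi_0'\le32t^4e^{-t}$. By (A.14) and $\sum_{j<J}\tau_j\le\theta$,
$$\pi_J'\le32t^4e^{-t}(2L)^Je^{2\theta}\le32t^4e^{2\theta-\theta\log\theta}\le e^{-7\theta}.$$
Thus (A.12) with $j=J$ gives $E\,d(S_{J+1},e^{-3\theta}t^{-6}/2)\le e^{-6\theta}l$.

Let $S$ be the Gram matrix of the same draws in terms of $v$, so that $S_{J+1}=G^{1/2}SG^{1/2}$. Each ordered eigenvalue of $S$ is at least $t^{-4}$ times the corresponding eigenvalue of $S_{J+1}$. Since $e^{-3\theta}t^{-10}/2\ge e^{-4\theta}$, the eigenvalue bound follows.

There are $O(\log\theta)$ rounds. Each has $O(\kappa\log\theta)$ batches of $O(\kappa l)$ draws, so the total is $O(l\log^6\theta)$. By Lemma 1(d), both $\sum_iH_i$ and $\nu'$ are at most $L\nu$. The intensity is therefore at most $CL(\log^6\theta)\,\nu\le e^\theta\nu$. ∎

### Proof of Theorem 1(b)

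Partition the unit sphere into $N\le\exp\{Cl\log(2l)\}$ Borel cells of diameter at most $\eta=1/(4l^{3/2})$. Retain the cells whose preimages under $v$ have $\nu$-measure at least $1/(4N)$, and choose a representative point in each.

The discarded measure is at most $1/4$. For each unit vector $b$, some representative $a$ therefore satisfies
$$|a^\top b|\ge\sqrt{3/(4l)}-\eta\ge1/(2\sqrt l).$$
Choose representatives $a_1,\dots,a_l$ with the largest absolute determinant. By Cramer's rule, every representative is a combination of them with coefficients in $[-1,1]$. Hence $\sum_i|a_i^\top b|\ge1/(2\sqrt l)$, and the matrix with rows $a_i^\top$ has least singular value at least $1/(2l)$.

Take one draw from the normalized restriction of $\nu$ to each of the $l$ corresponding preimages. The matrix with rows $v(x_i)^\top$ has least singular value at least $1/(2l)-\eta\sqrt l=1/(4l)$. The intensity is at most $4N\nu$. ∎

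### Proof of Theorem 2

Given $b$, the result $b'$ of (2) has mean $\beta$, by (1). For a fixed matrix $A\succeq0$,
$$E\{(b'-\beta)^\top A(b'-\beta)\mid b\}\le\frac{\int a\,d\nu}{N}\int\rho_b^2\,\frac{v^\top Av}{a}\,d\nu. \tag{A.15}$$
At level $\theta$, take $A=E\Delta$. Theorem 1 gives $\int a\,d\nu\le2l$, and by definition $v^\top Av/a\le e^{-6\theta}$. Because $\Delta$ is a projection independent of $b'$,
$$E|\Delta(b'-\beta)|^2\le e^{-6\theta}\bigl(\sigma^2+E|b-\beta|^2\bigr).$$

The result $b''$ of (3) satisfies
$$b''-\beta=\Delta(b'-\beta)+S^-\sum\rho_\beta(x)v(x).$$
The two terms are orthogonal. The squared length of the second is at most $e^{4\theta}\sum\rho_\beta(x)^2$, whose mean is at most $e^{5\theta}\sigma^2$ by the intensity bound. Hence
$$E|b''-\beta|^2\le e^{-6\theta}\bigl(\sigma^2+E|b-\beta|^2\bigr)+e^{5\theta}\sigma^2. \tag{A.16}$$
The first term is absent when Theorem 1(b) is used.

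Let $e_k$ be the mean squared error after level $\theta_k$. We claim that
$$e_k\le2e^{5\theta_k}\sigma^2+\delta|\beta|^2. \tag{A.17}$$
For $k=K$, this follows from (A.16) and the choice of $K$. It passes from $k+1$ to $k$ because $e^{-6\theta}(1+2e^{10\theta})\le e^{5\theta}$. In particular, $e_0\le C\sigma^2+\delta|\beta|^2$.

Apply (A.15) with $A=I$ to the final averaging step. This gives $E|\hat\beta-\beta|^2\le\varepsilon\sigma^2+\delta|\beta|^2$. The unconditional bound follows from (1) and $|\beta|\le\|f\|$.

Let $\mathcal A$ be the event that $\Delta=0$ at level $\theta_K$. By Theorem 1, its probability is at least $1-l\delta$. If this is at least $1/2$, then conditionally on $\mathcal A$ we have $e_K\le2e^{5\theta_K}\sigma^2$. The draws used in later steps are independent of $\mathcal A$, so the same induction applies without the term in $\delta$.

Finally, both $K+1$ and $\log\theta_K$ are at most $C\log(2+\min\{l,\log(1/\delta)\})$. Each level uses at most $Cl\log^6\theta_K$ draws, which proves (4). ∎

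### Proof of Theorem 3

Given the auxiliary draws, (5) has mean $Z$, and its variance is at most
$$n^{-2}\sum_jn_j\int(f-\hat f)^2q_j\,d\mu_0=n^{-1}\|f-\hat f\|^2 .$$
Apply Theorem 2 with $\delta=0$ for (a), and with $\delta=l^{-2}$ for (b). ∎

### Proof of Theorem 4

We use the inequality $1-s\ge4^{-s}$ for $0\le s\le1/2$.

(a) A sampler gives probability above $1/2$ to at most one interval. So at least $l/2$ intervals have probability at most $1/2$ under every sampler. At least $l/4$ of these have expected count at most $4N/l$. The number $W$ of empty intervals therefore satisfies $EW\ge(l/4)256^{-N/l}$.

Give $f$ independent random signs on the intervals. Conditionally on the data, $Z$ has variance $W/l^2$, which proves the first assertion.

If $N\le(l\log l)/25$, then $EW\ge l^{3/4}/4$. The Efron–Stein inequality gives $\operatorname{var}(W)\le N$, so $\Pr(W>0)\to1$. When $W>0$, no value of $Z$ has conditional probability above $1/2$. This proves the second assertion.

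(b) Put $k=32$. Under $P_*$, let $x$ be a uniform $k$-element subset of $\{1,\dots,l\}$, with independent random signs attached to its elements. Let $\phi_j(x)$ be $\sqrt{l/k}$ times the sign of $j$ if $j\in x$, and 0 otherwise. These functions and the constant 1 are orthonormal. Let $V$ be their span, and put $T_j=\sum_i\omega_i(x_i)\phi_j(x_i)^2$.

The set $L_i=\{j:R_i(j\in x)>1/2\}$ has at most $2k$ elements. Let $A$ be the set of $x$ that contain two elements of some $L_i$. Then $P_*(A)\le2k^4N/l^2\le1/k$ for large $l$.

Let $T_j'$ be the part of $T_j$ contributed by the indices $i$ with $j\in L_i$. The condition on the weights gives
$$\sum_jET_j'=\frac lk\sum_i\int\omega_i(x)\,\#(x\cap L_i)\,dR_i\le\frac lk\{1+kP_*(A)\}\le\frac{2l}k .$$
Also $\sum_j\sum_iR_i(j\in x)=kN$. Hence at least $l/2$ indices $j$ satisfy both $ET_j'\le1/4$ and $\sum_iR_i(j\in x)\le4kN/l$.

For such $j$, we have $T_j'<1/2$ with probability at least $1/2$. Independently, with probability at least $4^{-4kN/l}$, none of the remaining draws contains $j$.

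The number $W$ of indices with $T_j<1/2$ therefore has mean at least $l^{3/4}/4$ when $N\le(l\log l)/800$. Changing one draw changes $W$ by at most $2k$, so $\operatorname{var}(W)\le2k^2N$. Chebyshev's inequality gives $\Pr(W>0)\to1$. ∎
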